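\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newtheorem{defi}[thm]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\bi}{\mathfrak{b}}
\newcommand{\li}{\mathfrak{l}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\title{Exponential lower bounds for deflation-$k$ singular zeros of analytic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

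\begin{document}

\begin{abstract}
An isolated singular zero is called deflation-$k$ if the deflation algorithm of Leykin, Verschelde and Zhao regularizes it in $k$ steps. Each step doubles the size of the system. We show that this growth is unavoidable in the worst case. For every $k$, we construct a family of square analytic systems in $k$ variables, each with a deflation-$k$ zero. A deterministic method that accesses these systems only through evaluations of prescribed absolute precision must read $2^k(\ell-\bigO(1))$ bits to guarantee $\ell$ correct bits of the zero. Newton's method with deflation attains this bound up to a factor $\bigO(k)$. A regular augmented system built from evaluations needs size at least $2^k$ on this family, which is exactly the size that deflation uses. For square quadratic systems given by their coefficients, we prove that deciding whether deflation ends within $k$ steps is $\PSPACE$-hard. For determinantal deflation, whose coranks form the Thom--Boardman symbol, the problem is $\PSPACE$-complete.
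\end{abstract}

\keywords{deflation, singular zero, Newton's method, lower bound, Thom--Boardman symbol, polynomial space}

\maketitle

\section{Introduction}

Let $f=[f_1,\ldots,f_n]^\top$ be an analytic system with an isolated zero $\xi\in\CC^n$ at which $Df(\xi)$ is singular. Deflation restores the quadratic convergence of Newton's method by appending derivatives of $f$ until the zero becomes regular. We call $\xi$ a \textit{deflation-$k$ zero} if the algorithm of Leykin, Verschelde and Zhao \cite{LVZ06}, or LVZ for short, needs exactly $k$ steps. The resulting system has about $2^kn$ equations.

In two cases one can do much better. If $\dim\ker Df(\xi)=1$, then $k+1$ is the multiplicity, and the methods of Li and Zhi \cite{LZ12,LZ22} work with small matrices. If $k=1$, Lee, Li and Zhi \cite[Theorems 4 and 5]{LLZ23} characterize the singularity by the invertibility of an $n\times n$ operator made from $Df(\xi)$ and $D^2f(\xi)$. They derive a two-step Newton's method from this operator, and they ask for an extension to zeros that need more deflation steps.

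Such an extension would improve substantially on LVZ if its cost were polynomial in $n$ and $k$. This paper shows that the factor $2^k$ is forced by the zeros themselves. We treat both tasks addressed in \cite{LLZ23}: refining the zero and recognizing its type.

\subsection*{\bf Outline of results}
For refinement, we regard $f$ as a black box. A query of \textit{size} $d$ and \textit{precision} $p$ evaluates each $f_i$ at commuting $d\times d$ matrices, applies the result to a vector, and returns the $d$ entries with absolute error at most $2^{-p}$. Its \textit{cost} is $d(p+1)$. Values, Jacobians, Taylor expansions along curves and deflated systems are all obtained in this way. Other computations are free.

For positive integers $\beta_1,\ldots,\beta_n$, put
\[
k=\beta_1+\cdots+\beta_n,\qquad \Gamma=(\beta_1+1)\cdots(\beta_n+1).
\]
We construct a family $\FF_\beta$ of square systems. Each member has a deflation-$k$ zero, which is its only zero in a fixed ball. When all $\beta_j=1$, we have $n=k$ and $\Gamma=2^k$.
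\begin{enumerate}
\item On any open part of $\FF_\beta$, every deterministic method of cost $T$ has worst-case error at least $c\,2^{-T/\Gamma}$, with $c>0$ independent of the method and of $T$. Moreover, no such method has a better exponential rate outside a meager set of systems (Theorem~\ref{thm:rate}).
\item An augmented system that depends on $f$ through an exact evaluation of size $d$, and regularizes all systems in an open part of $\FF_\beta$, has $d\geq\Gamma$ (Theorem~\ref{thm:aug}).
\item LVZ gives such a system with $d=2^k$. Newton's method on it obtains $\ell$ correct bits at cost $\bigO(n2^k\ell)$ as $\ell\to\infty$ (Proposition~\ref{prop:upper}).
\end{enumerate}
Thus the worst-case size needed for deflation-$k$ zeros is exactly $2^k$.

For recognition, the system is given explicitly.
\begin{enumerate}
\setcounter{enumi}{3}
\item For square quadratic systems with an isolated zero at the origin, deciding whether deflation ends within $k$ steps is $\PSPACE$-hard. Under the exponential time hypothesis, it cannot be done in time $2^{o(k)}$ times a polynomial in the input length (Theorem~\ref{thm:hard}). For determinantal deflation, the problem is $\PSPACE$-complete (Theorem~\ref{thm:pspace}).
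\item Computing the tangent to a path of zeros with constant deflation sequence is $\PSPACE$-hard, if other zeros are allowed to meet the path (Corollary~\ref{cor:step}). One Newton step on the deflated system produces this tangent.
\end{enumerate}
In particular, unless $\PSPACE=\mathsf{BPP}$, the operator of \cite{LLZ23} has no analogue for general $k$ that can be constructed in randomized polynomial time.

Both groups of results rest on Proposition~\ref{prop:extract}. It shows that, on suitable systems, a sequence of deflation steps extracts one prescribed Taylor coefficient and discards the others.

\subsection*{\bf Related works}
The number of LVZ steps is less than the multiplicity \cite{LVZ06} and at most the depth \cite{DZ05,DLZ11}. Determinantal variants were developed by Hauenstein and Wampler \cite{HW13} and by Giusti and Yakoubsohn \cite{GY20}. Their underlying operation on ideals is Boardman's Jacobian extension \cite{Boa67}.

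Hauenstein, Mourrain and Szanto \cite{HMS17} point out that iterated deflations grow exponentially with the number of steps. They give a one-step deflation of size polynomial in the multiplicity; see also \cite{MM11}. Lecerf's iteration \cite{Lec02} also has overhead polynomial in the multiplicity. These bounds are consistent with ours, because our examples have exponential multiplicity. Recently, Karapetyants, Kolmogorov and Zapata \cite{KKZ26} obtained superlinear convergence at corank-one zeros from values and Jacobians alone.

On the side of lower bounds, it is classical that an error $2^{-p}$ in the values of a univariate function can move a $\mu$-fold root by about $2^{-p/\mu}$. Theorem~\ref{thm:rate} with $n=1$ is a form of this fact. We know of no earlier lower bound that is exponential in the number of deflation steps, and of no earlier classification of the complexity of computing that number.

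Several ingredients are borrowed. Our hard family iterates the pattern of the system $[x^2,xy]^\top$ in \cite[Example 9]{LLZ23}. Arguing with two indistinguishable inputs, and passing to single inputs by a density argument, are standard in information-based complexity \cite{TWW88,Pla96}. The extremal quantities in Lemma~\ref{lem:gram} are analogues of Zaharjuta's Chebyshev constants \cite{Zah75}. Counting the divisors of a leading monomial is familiar from identity testing \cite{FGS18}. Counting by coefficient extraction goes back to Valiant \cite{Val79}, and our treatment of quantifiers follows the arithmetization of Shamir and Shen \cite{Sha92,She92}.

\subsection*{\bf Structure of the paper}
Section~\ref{sec:prelim} describes deflation in terms of local algebras. Section~\ref{sec:extract} proves the extraction property. Section~\ref{sec:refine} contains the bounds for refinement, and Section~\ref{sec:recognize} those for recognition. Section~\ref{sec:conclusion} lists open problems.

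\section{Preliminaries}\label{sec:prelim}

In this section, $f$ may have more equations than variables, since deflation produces such systems.

\subsection{Local algebra}
The \textit{local algebra} of $f$ at an isolated zero $\xi$ is $R=\CC[[X-\xi]]/\langle f\rangle$. We write $\mm$ for the maximal ideal of whichever local ring is under discussion. The \textit{multiplicity} is $\dim_\CC R$, and the \textit{breadth} is
\[
\kappa=\dim\mm/\mm^2=\dim\ker Df(\xi).
\]
The zero is \textit{regular} if $\kappa=0$.

A \textit{presentation} of $R$ is a surjection $S\to R$, where $S$ is a power series ring in $\kappa$ variables. Its kernel $J$ lies in $\mm^2$. Any two presentations differ by an isomorphism of the power series rings. A $\CC$-derivation $V$ of $S$ induces a linear form on $\mm/\mm^2$. This form is a vector in $\ker Df(\xi)$, which we call the \textit{direction} of $V$.

\begin{defi}
Let $R=S/J$ be a presentation with $\kappa\geq1$, and let $\VV$ be a nonempty set of derivations of $S$. The associated \textit{deflation step} replaces $R$ by $S/(J+\VV J)$, where
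\[
\VV J=\langle V(g)\mid V\in\VV,\ g\in J\rangle .
\]
The step is \textit{transversal} to $x_1,\ldots,x_s\in\mm\setminus\mm^2$ if there is $V\in\VV$ for which all $V(x_i)$ are units.
\end{defi}

Transversality depends only on the directions of the derivations.

\subsection{Deflation}
Let $r=n-\kappa$ be the rank of $Df(\xi)$. An LVZ step chooses $B\in\CC^{n\times(r+1)}$ and $\bb\in\CC^{r+1}$, introduces unknowns $\lambda\in\CC^{r+1}$, and forms
\begin{equation}\label{eq:lvz}
f(X)=0,\qquad Df(X)\cdot B\cdot\lambda=0,\qquad \bb^\top\lambda=1.
\end{equation}
The choice is \textit{admissible} if $B$ is injective, $Df(\xi)B$ has rank $r$, and $\bb^\top$ does not vanish on the kernel of $Df(\xi)B$. Almost all choices are admissible. A \textit{determinantal} step instead appends to $f$ all $(r+1)\times(r+1)$ minors of $Df$.

\begin{lem}\label{lem:steps}
\begin{enumerate}
\item An admissible LVZ step is a deflation step with $\VV=\{V\}$, where the direction of $V$ spans $\ker Df(\xi)\cap\im B$. For almost all choices, it is transversal to any given finite list of elements of $\mm\setminus\mm^2$.
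\item A determinantal step is the deflation step in which $\VV$ consists of all derivations. It is transversal to every such list.
\end{enumerate}
\end{lem}

\begin{proof}
Number the equations so that $f_1,\ldots,f_r$ have independent differentials at $\xi$. Then $S=\CC[[X-\xi]]/\langle f_1,\ldots,f_r\rangle$ gives a presentation of $R$.

(1) The equations $Df_i(X)B\lambda=0$ for $i\leq r$, together with $\bb^\top\lambda=1$, have a unique analytic solution $\lambda(X)$ near $\xi$. The vector field $V=B\lambda(X)$ annihilates $f_1,\ldots,f_r$, so it is a derivation of $S$. Eliminating $\lambda$ from \eqref{eq:lvz} leaves the equations $f$ and $V(f)$. By the Leibniz rule, they generate $J+\VV J$.

Suppose that a linear form $L$ is nonzero on $\ker Df(\xi)$. It is nonzero on the direction of $V$ whenever the matrix with rows $Df_1(\xi)B,\ldots,Df_r(\xi)B,LB$ is invertible. This holds for almost all $B$.

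(2) Take local coordinates whose first $r$ members are $f_1,\ldots,f_r$. In these coordinates, the minors generate the ideal of all $\partial f_i/\partial X_j$ with $i,j>r$. The claims follow.
\end{proof}

The \textit{deflation sequence} $(\kappa_0,\kappa_1,\ldots)$ lists the breadths after $0,1,\ldots$ steps, with generic choices in the case of LVZ. The number of steps is the first $k$ with $\kappa_k=0$. For determinantal deflation, this sequence is the Thom--Boardman symbol of $R$. The two procedures can give different sequences. On our examples they agree, since our proofs use only transversality.

The next lemma allows us to ignore terms of high order. We write $R\equiv_N S/J$ if an isomorphism $R/\mm^N\cong S/(J+\mm^N)$ is given, where $S$ is a power series ring.

\begin{lem}\label{lem:trunc}
Suppose that $R\equiv_N S/J$ with $J\subset\mm^2$ and $N\geq2$. Then the breadth of $R$ is the number of variables of $S$. If $R'$ arises from $R$ by a deflation step, then $R'\equiv_{N-1}S/(J+\VV J)$ for a set $\VV$ of derivations of $S$ with the same directions as those of the step.
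\end{lem}

\begin{proof}
Lift the map $S\to R/\mm^N$ to a map $S\to R$. The lift is an isomorphism on $\mm/\mm^2$, so it is a presentation. Its kernel $J_1$ satisfies $J_1+\mm^N=J+\mm^N$. Transfer the derivations of the step to this presentation. Since derivations map $\mm^N$ into $\mm^{N-1}$, we have
\[
J_1+\VV J_1+\mm^{N-1}=J+\VV J+\mm^{N-1}.\qedhere
\]
\end{proof}

\section{Deflation as coefficient extraction}\label{sec:extract}

Divide the variables into $x=(x_1,\ldots,x_s)$ and a possibly empty list $y$. For a vector $\beta=(\beta_1,\ldots,\beta_s)$ of positive integers, put $\bar\beta_i=\beta_1+\cdots+\beta_i$ and $|\beta|=\bar\beta_s$. Define
\[
\dd_\beta=\sum_{i=1}^s\langle x_1,\ldots,x_i\rangle^{\bar\beta_i+1}\subset\CC[[x,y]].
\]
The equation $x_i^{\bar\beta_i+1}=0$ will eliminate $x_i$ after exactly $\bar\beta_i$ steps. The monomials in $\dd_\beta$ are those that cannot lose their factors $x_1,\ldots,x_i$ by that time, for some $i$.

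\begin{defi}
Let $\bi$ be an ideal of $\CC[[y]]$. An ideal $J\subset\CC[[x,y]]$ has \textit{type} $(\beta,\bi)$ if
\[
x_i^{\bar\beta_i+1}\in J\quad(1\leq i\leq s)\qquad\text{and}\qquad J+\dd_\beta=x^\beta\bi+\dd_\beta ,
\]
where $\bi$ is extended to $\CC[[x,y]]$.
\end{defi}

\begin{prop}\label{prop:extract}
Let $R\equiv_N\CC[[x,y]]/J$, where $J$ has type $(\beta,\bi)$ and $N\geq|\beta|+2$. Apply deflation steps, making step $j+1$ transversal to the $x_i$ with $\bar\beta_i>j$. Let $R_j$ be the algebra after $j$ steps.
\begin{enumerate}
\item If $\bi\neq\langle1\rangle$, then
\[
R_{|\beta|}\equiv_{N-|\beta|}\CC[[y]]/\bi .
\]
For $j<|\beta|$, the breadth of $R_j$ is the number of variables $y$ plus the number of indices $i$ with $\bar\beta_i>j$.
\item If $\bi=\langle1\rangle$ and $|\beta|\geq2$, then $R_0,\ldots,R_{|\beta|-2}$ are singular, and
\[
R_{|\beta|-1}\equiv_{N-|\beta|+1}\CC[[y]].
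\]
\end{enumerate}
\end{prop}

\begin{proof}
Assume that $\bi\neq\langle1\rangle$ or $|\beta|\geq2$. Then $J\subset x^\beta\bi+\dd_\beta\subset\mm^2$. By Lemma~\ref{lem:trunc}, one step replaces $J$ by $J'=J+\VV J$ and $N$ by $N-1$.

Put $\beta'=(\beta_1-1,\beta_2,\ldots,\beta_s)$. The definitions of $\dd_{\beta'}$ and of type make sense even if $\beta_1'=0$. We claim that $J'$ has type $(\beta',\bi)$.

For every derivation $V$, we have
\[
\dd_\beta\subset\dd_{\beta'},\qquad V(\dd_\beta)\subset\dd_{\beta'},\qquad x_1^{\beta_1}\in\dd_{\beta'}.
\]
In the expansion of $V(x^\beta g)$, every term in which $V$ does not act on $x_1$ is a multiple of $x_1^{\beta_1}$. Therefore
\begin{equation}\label{eq:leibniz}
V(x^\beta g)\equiv\beta_1V(x_1)\,x^{\beta'}g\pmod{\dd_{\beta'}} .
\end{equation}
This gives $J'\subset x^{\beta'}\bi+\dd_{\beta'}$.

Now choose $V\in\VV$ with all $V(x_i)$ units. For $g\in\bi$, we have $x^\beta g\in J+\dd_\beta$, so \eqref{eq:leibniz} gives $x^{\beta'}g\in J'+\dd_{\beta'}$. Also, $V(x_i^{\bar\beta_i+1})$ is a unit times $x_i^{\bar\beta_i}$, so $x_i^{\bar\beta_i}\in J'$. This proves the claim.

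If $\beta_1'=0$, then $x_1\in J'$, and we eliminate $x_1$. The remaining ideal has type $((\beta_2,\ldots,\beta_s),\bi)$ when $s>1$, and it equals $\bi$ when $s=1$. Induction proves (1).

In case (2), the same induction runs for $|\beta|-1$ steps. It leaves an ideal $J''\subset\CC[[x_s,y]]$ with $x_s^2\in J''$ and $J''+\langle x_s^2\rangle=\langle x_s\rangle$. Hence $J''=\langle x_s\rangle$.
\end{proof}

\begin{rmk}\label{rmk:stable}
Suppose that a system and its zero vary continuously with a parameter. Suppose also that Proposition~\ref{prop:extract} yields the same deflation sequence for all parameter values, with transversality to the same coordinates. Fix LVZ choices that are admissible and transversal at one value. By induction on the steps, the Jacobian at the zero varies continuously and has constant rank. So the solution $\lambda$ and the direction vary continuously, and the choices remain admissible and transversal nearby. Thus the same choices regularize all nearby systems, and the zero of the deflated system varies continuously.
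\end{rmk}

The following substitution places all unwanted monomials of a multihomogeneous polynomial in $\dd_\beta$.

\begin{lem}\label{lem:twist}
Let $e,s\geq1$. Take
\[
x=(a_1,b_1,\ldots,a_s,b_s,z),\qquad\beta=(e,e,\ldots,e,e,es),
\]
so that $|\beta|=3es$. Let $Q$ be a polynomial over $\CC[y]$ that is homogeneous of degree $2e$ in each of $s$ pairs of variables $(Y_{j,0},Y_{j,1})$. Let $q$ be its \textit{central coefficient}, that is, the coefficient of $\prod_j(Y_{j,0}Y_{j,1})^e$. Then
\[
Q(a_1,zb_1,\ldots,a_s,zb_s)\equiv q\,x^\beta\pmod{\dd_\beta}.
\]
\end{lem}

\begin{proof}
Consider a monomial $\prod_ja_j^{\alpha_j}(zb_j)^{2e-\alpha_j}$. If all $\alpha_j=e$, it equals $x^\beta$. If some $\alpha_j>e$, its degree in $a_1,b_1,\ldots,a_j$ exceeds $(2j-1)e=\bar\beta_{2j-1}$. In the remaining case, its total degree is $2es+\sum_j(2e-\alpha_j)>3es$. In the last two cases it belongs to $\dd_\beta$.
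\end{proof}

\begin{exm}
The system
\[
f(a,b,z,y)=\begin{bmatrix}a^2\\ b^3\\ z^4\\ abzy-q_0a^2-q_1abz-q_2b^2z^2+y^5\end{bmatrix}
\]
vanishes only at the origin. Modulo $\mm^5$, its ideal has type $((1,1,1),\langle y-q_1\rangle)$. If $q_1=0$, the deflation sequence is $(4,3,2,0)$. If $q_1\neq0$, the zero is still singular after three steps. The values of $q_0$ and $q_2$ play no role.
\end{exm}

\section{Lower bounds for refinement}\label{sec:refine}

\subsection{Evaluations}
Let $\WW$ be the Banach algebra of power series $h=\sum h_\alpha X^\alpha$ in $n$ variables with $\|h\|_1=\sum|h_\alpha|<\infty$. The norm of a matrix over $\WW$ is the sum of the norms of its entries. Complex vectors carry the Euclidean norm, and complex matrices carry the operator norm.

\begin{defi}
A \textit{query} $(Z,\omega,p)$ of \textit{size} $d\geq1$ consists of commuting matrices $Z_1,\ldots,Z_n\in\CC^{d\times d}$ with $\|Z_j\|\leq1$, a vector $\omega\in\CC^d$ with $\|\omega\|\leq1$, and an integer $p\geq0$. Its \textit{cost} is $d(p+1)$. A \textit{valid answer} for $f\in\WW^n$ is a list of $n$ vectors, the $i$-th of which is within $2^{-p}$ of $f_i(Z)\omega$.

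A \textit{method} is a deterministic rule that, given a budget $T$, chooses queries adaptively with total cost at most $T$ and then returns a point $x\in\CC^n$. For a system $f$ with a specified zero $\xi$, let $\err(f,T)$ be the supremum of $\|x-\xi\|$ over all valid answers.
\end{defi}

The rule need not be computable. It may incorporate a starting point and any knowledge of the family of systems.

A query of size one is an ordinary evaluation. More generally, let $A$ be a local $\CC$-algebra of dimension $d$, and consider a point of $A^n$ whose residue lies in the open unit polydisc. In a suitably scaled triangular basis of $A$, multiplication by each coordinate has norm less than one. So one query of size $d$ evaluates $f$ at this point, with a bounded loss of precision for points in a small neighborhood. For example, the algebra
\begin{equation}\label{eq:dual}
\CC[\varepsilon_1,\ldots,\varepsilon_n]/\langle\varepsilon_1,\ldots,\varepsilon_n\rangle^2
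\end{equation}
gives $f$ and $Df$ with $d=n+1$.

\subsection{A family of deflation-$k$ zeros}
Fix positive integers $\beta_1,\ldots,\beta_n$, and put
\[
k=|\beta|,\qquad\Gamma=\prod_{j=1}^n(\beta_j+1),\qquad N=\Gamma+1\geq k+2 .
\]
Define
\[
F_j=X_1^{\beta_1}\cdots X_{j-1}^{\beta_{j-1}}X_j^{\beta_j+1},\qquad G=[F_1,\ldots,F_n,X_1^N,\ldots,X_n^N]^\top .
\]
When all $\beta_j=1$, the $F_j$ are $X_1^2,\ X_1X_2^2,\ X_1X_2X_3^2,\ldots$. We consider the square systems
\begin{equation}\label{eq:family}
f(X)=H(X)\cdot G(X-\xi),\qquad H\in\WW^{n\times2n},\quad\xi\in\CC^n .
\end{equation}

\begin{lem}\label{lem:family}
There are $C\in\CC^{n\times2n}$, $0<r_0<1/2$ and $c_0>0$ such that the following hold whenever $\|H-C\|<r_0$ and $\|\xi\|<r_0$.
\begin{enumerate}
\item We have $\|f(x)\|\geq c_0\|x-\xi\|^N$ for $\|x\|\leq2r_0$.
\item The deflation sequence at $\xi$ consists of $n$ repeated $\beta_1$ times, then $n-1$ repeated $\beta_2$ times, and so on, down to $1$ repeated $\beta_n$ times, followed by $0$. In particular, $\xi$ is a deflation-$k$ zero.
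\end{enumerate}
\end{lem}

\begin{proof}
(1) We use the standard construction of a reduction of an ideal \cite{NR54}. The entries of $G$ vanish simultaneously only at the origin. The closure of the graph of $u\mapsto[G(u)]$ in $\CC^n\times\mathbb{P}^{2n-1}$ is irreducible of dimension $n$. So its fiber over the origin has dimension at most $n-1$.

For generic $C$, the projectivized kernel of $C$ has codimension $n$ and misses this fiber. By compactness, there is $c>0$ with $\|CG(u)\|\geq c\|G(u)\|$ for all small $u$. For small $r_0$, we get
\[
\|f(x)\|\geq\tfrac c2\|G(x-\xi)\|\geq\tfrac c2\max_j|x_j-\xi_j|^N .
\]

(2) For generic $C$ and small $r_0$, the first $n$ columns of $H(\xi)$ are independent. In the coordinates $u=X-\xi$, we then have
\[
\langle f\rangle+\mm^N=\langle F_1(u),\ldots,F_n(u)\rangle+\mm^N.
\]
Take $x=u_1$ and $y=(u_2,\ldots,u_n)$. The ideal $\langle F_1,\ldots,F_n\rangle$ has type $((\beta_1),\bi)$, where $\bi$ is the corresponding ideal for $(\beta_2,\ldots,\beta_n)$, and $\bi=0$ if $n=1$. Apply Proposition~\ref{prop:extract}(1) $n$ times.
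\end{proof}

Let $\FF_\beta$ be the set of pairs $(H,\xi)$ in Lemma~\ref{lem:family}. It is open in the Banach space $\WW^{n\times2n}\times\CC^n$. The system \eqref{eq:family} depends continuously on the pair, and we denote a member of $\FF_\beta$ by its system $f$.

\subsection{Perturbations}
We will move the zero while hardly changing the answers to a given list of queries. The key estimate says that the information in the answers is spread over all divisors of a monomial, and the monomial itself receives the smallest share.

For a polynomial $q\in\CC[U_1,\ldots,U_s]$, let $\|q\|_2$ be the Euclidean norm of its coefficients. We call an exponent $\alpha$ \textit{larger} than $\alpha'$ if the first nonzero entry of $\alpha-\alpha'$ is positive.

\begin{lem}\label{lem:gram}
Let $L_1,\ldots,L_t$ be linear forms on $\CC[U_1,\ldots,U_s]$, and put
\[
\|q\|_*^2=\|q\|_2^2+\sum_l|L_l(q)|^2 .
\]
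Assume that $\|U_jq\|_*\leq\|q\|_*$ for all $j$ and $q$, and that
\[
\prod_l\Big(1+\sum_\alpha|L_l(U^\alpha)|^2\Big)\leq\Delta^2
\]
for some $\Delta\geq1$. Let $\gamma\in\mathbb{N}^{s-1}$, $M\geq1$ and $\Gamma'=M\prod_j(\gamma_j+1)$. Let $\li$ be the span of the monomials whose exponent is larger than $(\gamma,M-1)$. Then, for all $\eta\in\CC$,
\[
\dist_*\big(U_1^{\gamma_1}\cdots U_{s-1}^{\gamma_{s-1}}(U_s+\eta)^M,\ \li\big)\leq\big(1+|\eta|\Delta^{1/\Gamma'}\big)^M-1 .
\]
\end{lem}

\begin{proof}
Let $\tau_\alpha$ be the $*$-distance from $U^\alpha$ to the span of the monomials with larger exponent. Multiplication by $U_j$ preserves the order and does not increase the norm. Hence $\tau_\alpha$ is nonincreasing in each entry of $\alpha$.

Let $\mathcal{B}$ be the set of the $\Gamma'$ exponents that are entrywise at most $(\gamma,M-1)$. The Gram matrix of the corresponding monomials is $I+\Lambda^*\Lambda$, where $\Lambda$ has entries $L_l(U^\alpha)$. Orthogonalize these monomials in decreasing order. The vector obtained from $U^\alpha$ has norm at least $\tau_\alpha$. By Hadamard's inequality,
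\[
\prod_{\alpha\in\mathcal{B}}\tau_\alpha^2\leq\det(I+\Lambda^*\Lambda)=\det(I+\Lambda\Lambda^*)\leq\Delta^2 .
\]
Monotonicity in the first $s-1$ entries gives $\prod_{j=0}^{M-1}\tau_{(\gamma,j)}\leq\Delta^{M/\Gamma'}$. Monotonicity in the last entry then gives
\begin{equation}\label{eq:tail}
\prod_{j=M-i}^{M-1}\tau_{(\gamma,j)}\leq\Delta^{i/\Gamma'}\qquad(1\leq i\leq M).
\end{equation}

In the Hilbert space completion, project $U^{(\gamma,j)}$, for $M-i\leq j<M$, onto the orthogonal complement of $\li$. Let $K$ be the Gram matrix of the projections. The monomials larger than $U^{(\gamma,j)}$ are those in $\li$ and the $U^{(\gamma,j')}$ with $j<j'<M$. So $\det K$ is the square of the left side of \eqref{eq:tail}.

Adding an element of $\li$ to a polynomial does not change its coefficients at the exponents $(\gamma,j)$ with $j<M$. Therefore all eigenvalues of $K$ are at least one. It follows that the largest eigenvalue is at most $\det K$, and so
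\[
\dist_*\big(U^{(\gamma,M-i)},\li\big)\leq\Delta^{i/\Gamma'} .
\]
Finally, $U^{(\gamma,M)}\in\li$. The binomial theorem bounds the desired distance by $\sum_{i=1}^M\binom Mi|\eta|^i\Delta^{i/\Gamma'}$.
\end{proof}

Let $\mathbf e_n$ denote the last unit vector of $\CC^n$.

\begin{prop}\label{prop:perturb}
There is a constant $0<c_1\leq1/2$, depending only on $\FF_\beta$, with the following property. Let $f=H\cdot G(X-\xi)\in\FF_\beta$, let $0<\epsilon\leq1$, and fix a list of queries of total cost at most $T$. Put
\[
\delta=c_1\,\epsilon\,2^{-T/\Gamma},\qquad\tilde\xi=\xi+\delta\,\mathbf e_n .
\]
Then there is $\tilde H$ with $\|\tilde H-H\|\leq\epsilon$ such that $\tilde f=\tilde H\cdot G(X-\tilde\xi)$ satisfies
\[
\|f_i(Z)\omega-\tilde f_i(Z)\omega\|\leq\epsilon\,2^{-p}
\]
for every $i$ and every query $(Z,\omega,p)$ in the list.
\end{prop}

\begin{proof}
All implied constants in this proof depend only on $\FF_\beta$. Put $u=X-\tilde\xi$ and $U=u/\sqrt{8n}$. The coefficient norm $\|\cdot\|_2$ will refer to the variables $U$. Since $|\tilde\xi_j|\leq1$, we have $\|U_j\|_1\leq(2n)^{-1/2}$. We will use the inequality
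\begin{equation}\label{eq:geom}
\sum_{\alpha\in\mathbb{N}^n}(2n)^{-|\alpha|}=\Big(1-\frac1{2n}\Big)^{-n}\leq2 .
\end{equation}
By Cauchy--Schwarz, it gives $\|q\|_1\leq\sqrt2\,\|q\|_2$ for every polynomial $q$.

For each query, take as linear forms the $d$ entries of $2^pq(Z)\omega$, where $Z$ is substituted for $X$. The matrix $U_j(Z)$ has norm at most $(2n)^{-1/2}$. Hence multiplication by $U_j$ does not increase $\|\cdot\|_*$. By \eqref{eq:geom}, each of the forms satisfies
\[
1+\sum_\alpha|L_l(U^\alpha)|^2\leq1+2\cdot4^p\leq4^{p+1}.
\]
So Lemma~\ref{lem:gram} applies with $\Delta=2^T$. It also applies to the subring $\CC[U_n]$.

The vector $G(X-\xi)-G(u)$ has two nonzero entries:
\[
F_n(u+\delta\mathbf e_n)-F_n(u)\qquad\text{and}\qquad(u_n+\delta)^N-u_n^N .
\]
For the first, use Lemma~\ref{lem:gram} with $\gamma=(\beta_1,\ldots,\beta_{n-1})$ and $M=\beta_n+1$. Then $\Gamma'=\Gamma$, and $\li$ is exactly the ideal $\langle F_1(u),\ldots,F_n(u)\rangle$. For the second, use the lemma in $\CC[U_n]$ with $M=N$. Then $\Gamma'=N>\Gamma$ and $\li=\langle u_n^N\rangle$.

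In both cases $\eta=\delta/\sqrt{8n}$, so $|\eta|\Delta^{1/\Gamma'}\leq c_1\epsilon$. Hence each of the two entries can be written as $q+P$, where $q$ lies in the monomial ideal $\langle G(u)\rangle$ and $\|P\|_*=\bigO(c_1\epsilon)$.

The entry itself has coefficient norm $\bigO(\delta)$, so $\|q\|_2=\bigO(c_1\epsilon)$. Assign each monomial of $q$ to an entry of $G(u)$ that divides it. This writes $q=\sum_jE_jG_j(u)$ with $\|E_j\|_2\leq\|q\|_2$, and therefore $\|E_j\|_1=\bigO(c_1\epsilon)$. Altogether,
\[
G(X-\xi)=(I+E)\,G(X-\tilde\xi)+\mathbf P,
\]
where $\|E\|=\bigO(c_1\epsilon)$ and $\|\mathbf P_j(Z)\omega\|=\bigO(c_1\epsilon)\,2^{-p}$ for every query.

Take $\tilde H=H(I+E)$, so that $f-\tilde f=H\mathbf P$. The norms $\|H_{ij}(Z)\|\leq\|H_{ij}\|_1$ are bounded on $\FF_\beta$. Both required inequalities follow when $c_1$ is small enough.
\end{proof}

\subsection{The rate of convergence}
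A set is \textit{meager} if it is a countable union of nowhere dense sets. By Baire's theorem, the complement of a meager subset of $\FF_\beta$ is dense.

\begin{thm}\label{thm:rate}
\begin{enumerate}
\item For every nonempty open set $\mathcal U\subset\FF_\beta$, there is $c>0$ such that every method satisfies
\[
\sup_{f\in\mathcal S}\err(f,T)\geq c\,2^{-T/\Gamma}
\]
for every $T\geq0$ and every dense subset $\mathcal S$ of $\mathcal U$.
\item For every method, the set of $f\in\FF_\beta$ such that $\err(f,T)=\bigO(2^{-\theta T})$ for some $\theta>1/\Gamma$ is meager.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Choose $(H,\xi)\in\mathcal U$ and $0<\epsilon\leq1/2$ such that $\mathcal U$ contains all $(H',\xi')$ with $\|H'-H\|\leq\epsilon$ and $\|\xi'-\xi\|\leq\epsilon$. Run the method with budget $T$, answering every query with the exact values of the corresponding system $f$. This produces a finite list of queries and an output $x$.

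Proposition~\ref{prop:perturb} gives $\tilde f\in\mathcal U$ whose values differ from these answers by at most half the permitted error. Hence the same answers are valid for all members close enough to $f$ or to $\tilde f$. One of $\xi$ and $\tilde\xi$ has distance at least $\delta/2$ from $x$. Approximating the corresponding system by members of $\mathcal S$ proves the bound with $c=c_1\epsilon/2$.

(2) The set in question is contained in the union, over integers $m\geq1$, of the sets
\[
\mathcal S_m=\big\{f\in\FF_\beta\mid\err(f,T)\leq m\,2^{-(1/\Gamma+1/m)T}\text{ for all }T\geq m\big\}.
\]
If $\mathcal S_m$ were dense in a nonempty open set, (1) would fail for large $T$. So each $\mathcal S_m$ is nowhere dense.
\end{proof}

Thus $\ell$ correct bits require cost at least $\Gamma(\ell-\bigO(1))$. The open set may be arbitrarily small, so a good starting point does not help. If a method makes queries of total size $d$ at a working precision of $p$ bits, it can guarantee at most $d(p+1)/\Gamma+\bigO(1)$ correct bits.

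\subsection{Augmented systems}
We now turn to exact reformulations, where no rounding is involved.

\begin{defi}
An \textit{augmented system of size $d$} has unknowns $\zeta=(x,\lambda)$ and the form
\[
\Phi_f(\zeta)=\Phi\big(\zeta,\ f_1(Z(\zeta))\omega(\zeta),\ldots,f_n(Z(\zeta))\omega(\zeta)\big).
\]
Here $\Phi$, $Z$ and $\omega$ are analytic maps that do not depend on $f$. The $Z_j(\zeta)$ are commuting $d\times d$ matrices of norm less than one, and $\|\omega(\zeta)\|\leq1$.

It \textit{regularizes} an open set $\mathcal U\subset\FF_\beta$ if, for each $f\in\mathcal U$, the system $\Phi_f$ has a zero $(\xi,\lambda)$ that depends continuously on $f$ and at which $D\Phi_f$ has full column rank.
\end{defi}

The numbers of unknowns and equations are unrestricted. Evaluations at several points are included by taking block diagonal matrices, and their sizes add up.

\begin{thm}\label{thm:aug}
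An augmented system that regularizes a nonempty open subset of $\FF_\beta$ has size at least $\Gamma$.
\end{thm}

\begin{proof}
Fix $f$ in the open set, and let $\zeta$ be the corresponding zero of $\Phi_f$. As $\tilde f\to f$, the maps $\Phi_{\tilde f}$ converge uniformly to $\Phi_f$ near $\zeta$, and so do their Jacobians. Since $D\Phi_f(\zeta)$ is injective, there is $c>0$ such that
\[
\|\Phi_{\tilde f}(\zeta)-\Phi_{\tilde f}(\zeta')\|\geq c\|\zeta-\zeta'\|
\]
for all $\tilde f$ near $f$ and all $\zeta'$ near $\zeta$.

Apply Proposition~\ref{prop:perturb} to the single query $(Z(\zeta),\omega(\zeta),p)$, with $T=d(p+1)$ and $\epsilon=1/p$. The resulting system $\tilde f$ tends to $f$ as $p\to\infty$, so its zero $\tilde\zeta$ tends to $\zeta$. For large $p$, we obtain
\[
c\,c_1\epsilon\,2^{-d(p+1)/\Gamma}\leq c\|\zeta-\tilde\zeta\|\leq\|\Phi_{\tilde f}(\zeta)\|=\|\Phi_{\tilde f}(\zeta)-\Phi_f(\zeta)\|=\bigO(\epsilon\,2^{-p}).
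\]
Letting $p\to\infty$ gives $d\geq\Gamma$.
\end{proof}

\subsection{Comparison with deflation}
The following is the usual analysis of LVZ, expressed in our cost measure.

\begin{prop}\label{prop:upper}
Let $f\in\WW^n$ have a deflation-$k$ zero in the open unit polydisc.
\begin{enumerate}
\item Near its zero, the system produced by $k$ LVZ steps is an augmented system of size $2^k$.
\item Newton's method on this system, started sufficiently close to the zero, achieves
\[
\err(f,T)=\bigO\big(2^{-T/(5(n+1)2^k)}\big).
\]
\end{enumerate}
If $f\in\FF_\beta$, the augmented system regularizes a neighborhood of $f$, and the same method satisfies (2) on a neighborhood of $f$.
\end{prop}

\begin{proof}
(1) Suppose that a system $g(\zeta)$ depends on $f$ through one evaluation over an algebra $A$. The vectors $g(\zeta)$ and $Dg(\zeta)B\lambda$ are the two coefficients of $g(\zeta+\varepsilon B\lambda)$ modulo $\varepsilon^2$. So they depend on $f$ through one evaluation over $A[\varepsilon]/\langle\varepsilon^2\rangle$. After $k$ steps, the algebra has dimension $2^k$.

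(2) The Jacobian of the deflated system is obtained by the chain rule from an evaluation over the tensor product of this algebra with \eqref{eq:dual}. This is a query of size $(n+1)2^k$. Apply Newton's method to a square subsystem that is regular at the zero $\zeta$. With precision $p_j$ at iteration $j$, the iterates satisfy
\[
\|\zeta_{j+1}-\zeta\|\leq K\big(\|\zeta_j-\zeta\|^2+2^{-p_j}\big)
\]
for a constant $K$. Taking $p_j=2^{j+1}+\bigO(1)$ gives error $\bigO(2^{-2^j})$ after $j$ iterations, at cost $(n+1)2^k(2^{j+1}+\bigO(j))$. For large $T$, the last affordable $j$ satisfies $2^j\geq T/(5(n+1)2^k)$.

The final assertion follows from Remark~\ref{rmk:stable}, since the constants above are locally uniform.
\end{proof}

For $\beta=(1,\ldots,1)$, the size $2^k$ of the LVZ system equals the lower bound of Theorem~\ref{thm:aug}. Its cost per correct bit is within a factor $\bigO(k)$ of the lower bound of Theorem~\ref{thm:rate}. For $\beta=(k/n,\ldots,k/n)$, the lower bounds equal $(k/n+1)^n$. They pass from $k+1$ at breadth one to $2^k$ at breadth $k$.

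\section{Recognizing deflation-$k$ singularity}\label{sec:recognize}

We now let the algorithm see the coefficients of the system. Complexity is measured in bit operations.

\subsection{Quantified formulas as coefficients}
Consider a quantified Boolean formula
\[
\Psi=\mathsf q_1u_1\cdots\mathsf q_mu_m\ \varphi(u_1,\ldots,u_m),\qquad\mathsf q_i\in\{\forall,\exists\},
\]
where $\varphi$ is a conjunction of $r$ clauses with three literals each, and $m,r\geq1$. Deciding whether $\Psi$ is true is $\PSPACE$-complete \cite{SM73}.

For $u\in\{0,1\}^i$, let $\varphi_i(u)\in\{0,1\}$ be the truth value obtained by fixing the first $i$ variables and quantifying the others. Thus $\varphi_0$ is the truth value of $\Psi$. For $0\leq i\leq m$, take $i$ pairs of variables $(Y^{(i)}_{j,0},Y^{(i)}_{j,1})$, and put
\[
P_i=\sum_{u\in\{0,1\}^i}\varphi_i(u)\prod_{j=1}^iY^{(i)}_{j,u_j}.
\]
We obtain $P_m,P_{m-1},\ldots,P_0$ in stages numbered $m+1,m,\ldots,1$.

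Stage $m+1$ has one pair $(A_c,\bar A_c)$ for each clause $c$, and exponent $e=3$. Let $L_{j,v}$ be a product with one factor for each occurrence of $u_j$ in $\varphi$. For an occurrence in clause $c$, the factor is $A_c$ if $u_j=v$ makes the literal true, and $\bar A_c$ otherwise. Put
\[
Q_{m+1}=\prod_{j=1}^m\big(Y^{(m)}_{j,0}L_{j,0}+Y^{(m)}_{j,1}L_{j,1}\big)\prod_{c=1}^r\big(A_c^2\bar A_c+A_c\bar A_c^2+\bar A_c^3\big).
\]

For $1\leq i\leq m$, stage $i$ has the $i$ pairs $Y=Y^{(i)}$ and exponent $e=2$. With a new variable $w_i$, put
\[
Q_i=w_i^2\,K_i\prod_{j<i}\big(Y^{(i-1)}_{j,0}Y_{j,1}^2+Y^{(i-1)}_{j,1}Y_{j,0}^2\big),
\]
where
\[
K_i=\begin{cases}\frac12Y_{i,0}Y_{i,1}&\text{if }\mathsf q_i=\forall,\\[2pt] Y_{i,0}^2+Y_{i,1}^2-\frac12Y_{i,0}Y_{i,1}&\text{if }\mathsf q_i=\exists.\end{cases}
\]

\begin{lem}\label{lem:qbf}
For $1\leq i\leq m+1$, and after substituting $w_i=P_i$ if $i\leq m$, the polynomial $Q_i$ is homogeneous of degree $2e$ in each pair of stage $i$. Its central coefficient is $P_{i-1}$.
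\end{lem}

\begin{proof}
Homogeneity is immediate. In $Q_{m+1}$, the terms of the first product correspond to assignments. An assignment that makes $\nu$ literals of clause $c$ true contributes $A_c^\nu\bar A_c^{3-\nu}$. The second product completes this to $A_c^3\bar A_c^3$ in exactly one way if $\nu\geq1$, and in no way if $\nu=0$. So the central coefficient is $P_m$.

Let $i\leq m$ and $u\in\{0,1\}^{i-1}$. The term $\prod_{j<i}Y^{(i-1)}_{j,u_j}Y_{j,1-u_j}^2$ of the product in $Q_i$ must be combined with the factor $\prod_{j<i}Y_{j,u_j}^2$ from $P_i^2$. Write $\psi_v=\varphi_i(u,v)$. What remains is the coefficient of $Y_{i,0}^2Y_{i,1}^2$ in
\[
(\psi_0Y_{i,0}+\psi_1Y_{i,1})^2K_i .
\]
It equals $\psi_0\psi_1$ for $\forall$, and $\psi_0^2+\psi_1^2-\psi_0\psi_1$ for $\exists$. In both cases, it is $\varphi_{i-1}(u)$.
\end{proof}

\subsection{The reduction}
For each stage $i$, introduce variables $x^{(i)}=(a_1,b_1,\ldots,z)$ and the exponent vector $\beta^{(i)}$ of Lemma~\ref{lem:twist}. Different stages use disjoint variables. From now on, the $j$-th pair of each stage is replaced everywhere by that stage's $(a_j,zb_j)$. Put
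\[
M_i=(x^{(i)})^{\beta^{(i)}},\qquad\Pi_i=M_{m+1}M_m\cdots M_{i+1},\qquad\Pi_{m+1}=1,
\]
and
\[
k=\sum_i|\beta^{(i)}|=9r+3m(m+1),\qquad N=k+2 .
\]
If $x$ is the $j$-th variable of stage $i$, write $h(x)=\bar\beta^{(i)}_j+1$.

For a parameter $t$, let $f_t$ be the following square system in the variables $x^{(1)},\ldots,x^{(m+1)}$, $w_1,\ldots,w_m$ and $y$:
\begin{align}
&x^{h(x)}&&\text{for $x$ in stage $m+1$},\label{eq:s1}\\
&\Pi_i\,x^{h(x)}+x^N&&\text{for $x$ in stage $i\leq m$},\label{eq:s2}\\
&\Pi_i\,(M_iw_{i-1}-Q_i)+w_{i-1}^N&&\text{for }2\leq i\leq m+1,\label{eq:s3}\\
&\Pi_1\,\big(M_1(y+t)-2tQ_1\big)+(y^2-t^2)^N.\label{eq:s4}
\end{align}
We say that an equation with prefactor $\Pi_i$ belongs to stage $i$, and that \eqref{eq:s1} belongs to stage $m+1$. Arithmetic formulas for these equations can be written down in polynomial time.

\begin{prop}\label{prop:reduction}
The only zeros of $f_t$ are $\xi^\pm(t)=(0,\ldots,0,\pm t)$. Let $\sigma$ be the sign of $2\varphi_0-1$.
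\begin{enumerate}
\item For every $t$, deflation at $\xi^\sigma(t)$ ends after exactly $k$ steps. The deflation sequence does not depend on $t$.
\item For $t\neq0$, deflation at $\xi^{-\sigma}(t)$ needs more than $k$ steps.
\end{enumerate}
\end{prop}

\begin{proof}
The equations \eqref{eq:s1} force $x^{(m+1)}=0$. Then $M_{m+1}$ and $Q_{m+1}$ vanish, and only the $N$-th powers remain in \eqref{eq:s2}--\eqref{eq:s4}. This determines the zeros. At either zero, these $N$-th powers lie in $\mm^N$, so we drop them.

Fix a zero with last coordinate $y_0$. Let $S_i$ be the power series ring in $x^{(1)},\ldots,x^{(i)}$, $w_1,\ldots,w_{i-1}$ and $y-y_0$. Let $J_i\subset S_i$ be generated by the equations of the stages $1,\ldots,i$, divided by $\Pi_i$, with $w_i$ replaced by $P_i$ if $i\leq m$. We claim that after $k_i=\sum_{l>i}|\beta^{(l)}|$ steps, the local algebra satisfies
\[
R_{k_i}\equiv_{N-k_i}S_i/J_i .
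\]
This holds for $i=m+1$. Assume it for some $i\geq2$.

The ideal $J_i$ contains $x^{h(x)}$ for every variable $x$ of stage $i$. By Lemmas~\ref{lem:twist} and~\ref{lem:qbf},
\[
M_iw_{i-1}-Q_i\equiv M_i(w_{i-1}-P_{i-1})\pmod{\dd_{\beta^{(i)}}}.
\]
Every other generator is $M_i$ times a polynomial that does not involve $x^{(i)}$. Hence $J_i$ has type $(\beta^{(i)},\bi)$. Here $\bi$ is generated by $w_{i-1}-P_{i-1}$ and by the equations of the stages $1,\ldots,i-1$ divided by $\Pi_{i-1}$.

These generators vanish at the point, because $P_{i-1}$ has no constant term and $w_{i-1}$ divides $Q_{i-1}$. So Proposition~\ref{prop:extract}(1) applies. Eliminating $w_{i-1}$ from $\bi$ gives $S_{i-1}/J_{i-1}$, which proves the claim.

In the same way, $J_1$ has type $(\beta^{(1)},\bi)$ with
\[
\bi=\langle y+t-2t\varphi_0\rangle=\langle y-\sigma t\rangle .
\]
If $y_0=\sigma t$, Proposition~\ref{prop:extract}(1) gives $R_k\equiv_2\CC$. All earlier breadths are positive and independent of $t$. This proves (1).

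If $y_0\neq\sigma t$, then $\bi=\langle1\rangle$. Proposition~\ref{prop:extract}(2) gives $R_{k-1}\equiv_3\CC[[y-y_0]]$. By Lemma~\ref{lem:trunc} with $J=0$, we have $R_k\equiv_2\CC[[y-y_0]]$, which has breadth one. This proves (2).
\end{proof}

The \textit{exponential time hypothesis} asserts that there is $c>0$ such that 3-SAT on $m$ variables cannot be decided in time $\bigO(2^{cm})$. By \cite{IPZ01}, it implies that 3-SAT with $r$ clauses cannot be decided in time $2^{o(r)}$.

\begin{thm}\label{thm:hard}
Consider the following problem. The input is an integer $k$ and a square system of integer polynomials of degree at most two, promised to have an isolated zero at the origin. The question is whether deflation at the origin ends within $k$ steps. For both generic LVZ deflation and determinantal deflation:
\begin{enumerate}
\item the problem is $\PSPACE$-hard, even if $k$ is written in unary;
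\item under the exponential time hypothesis, it cannot be solved in time $2^{o(k)}L^{\bigO(1)}$, where $L$ is the input length.
\end{enumerate}
\end{thm}

\begin{proof}
(1) By Proposition~\ref{prop:reduction}, deflation of the system $f_t$ with $t=1$ at $\xi^+(1)$ ends within $k$ steps if and only if $\Psi$ is true.

To make the system quadratic, introduce a variable for every gate of its formulas, with the equation $v-(v'+v'')$ or $v-v'v''$. Replace each original equation by its output variable. The new system is square, and eliminating the gate variables shows that the local algebra is unchanged. Our analysis concerned only transversal steps on this algebra, so it applies to the new system. The gate values at the zero are rational numbers of polynomial length. Translate the zero to the origin and clear denominators.

(2) Keep only stage $m+1$, and let $Q$ be $Q_{m+1}$ with all $Y^{(m)}_{j,v}$ set to $1$. The central coefficient of $Q$ is the number $c$ of satisfying assignments of $\varphi$. With $k=9r$, take the equations \eqref{eq:s1} and
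\[
M_{m+1}\,y-Q+y^{k+2}.
\]
The origin is the only zero. Modulo $\mm^{k+2}$, the ideal has type $(\beta^{(m+1)},\langle y-c\rangle)$. As at the end of the previous proof, deflation ends within $k$ steps if and only if $c=0$. Convert the system to a quadratic one as in (1). An algorithm with the stated running time would decide 3-SAT in time $2^{o(r)}$.
\end{proof}

Invertibility of a rational matrix can be tested in polynomial time. So suppose that a randomized algorithm, running in time polynomial in $L$ and $k$, could construct a matrix whose invertibility indicates with high probability that deflation ends within $k$ steps. Then $\PSPACE=\mathsf{BPP}$. For $k=1$, the operator of \cite{LLZ23} is such a matrix.

The reduction also applies to refinement. For small $t$, the origin approximates $\xi^\sigma(t)$ with error $\bigO(t)$. By Remark~\ref{rmk:stable}, the LVZ choices made at $t=0$ regularize $\xi^\sigma(t)$ as well. One Newton step on the deflated system, started at its zero for $t=0$, therefore returns $\xi^\sigma(t)+\bigO(t^2)$.

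\begin{cor}\label{cor:step}
Let the input be arithmetic formulas for a square system $f_t$ over $\mathbb{Q}[t]$ and an integer $k$ in unary. Assume that the origin is an isolated deflation-$k$ zero of $f_0$. Assume also that it lies on exactly one analytic path $\xi(t)$ of isolated zeros of $f_t$ with the same deflation sequence. Then computing $\xi'(0)$ is $\PSPACE$-hard.
\end{cor}

\begin{proof}
For the system \eqref{eq:s1}--\eqref{eq:s4}, the path is $\xi^\sigma(t)$. The last coordinate of its derivative is $2\varphi_0-1$.
\end{proof}

In this example, a second zero meets the path at $t=0$. The corollary therefore says nothing about methods that must start much closer to $\xi(t)$ than to any other zero. In Section~\ref{sec:refine}, by contrast, the zeros are uniformly isolated.

\subsection{The Thom--Boardman symbol}

\begin{thm}\label{thm:pspace}
For determinantal deflation, the problem of Theorem~\ref{thm:hard} is $\PSPACE$-complete, whether $k$ is written in unary or in binary.
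\end{thm}

\begin{proof}
It remains to count the steps in polynomial space. The \textit{order} of a nonzero ideal is the least degree of a term occurring in one of its elements. A determinantal step lowers the order of $J$ by one, so it lowers the multiplicity. By B\'ezout's theorem, the multiplicity is at most $2^n$. Hence there are fewer than $2^n$ steps.

Put $N=2^n+2$. We maintain a counter $j$ and a list of polynomials of degree less than $N$, generating an ideal $J$ with $R_j\equiv_{N-j}S/J$. We repeat the following round.
\begin{enumerate}
\item Select a maximal set of generators with independent linear parts. Solve them modulo $\mm^N$ for as many variables, and substitute the solution into the list. If no variable remains, return $j$.
\item Compute the order $\nu\geq2$ of the list. Append all partial derivatives of order at most $\nu-1$, and add $\nu-1$ to $j$.
\end{enumerate}
If the kernel of a presentation of $R_j$ has order $\nu$, the next $\nu-1$ steps use that same presentation. Together they append these derivatives. Moreover, $j+\nu-1<2^n$, so $\nu<N-j$ and the truncated list determines $\nu$ correctly. By Lemma~\ref{lem:trunc}, the invariant is preserved. After (2), some generator has a nonzero linear part, so the next round eliminates a variable. There are at most $n+1$ rounds.

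A truncated polynomial has $2^{\bigO(n^2)}$ coefficients, which we store as integers over a common denominator. In (1), we select the generators by successively searching for a nonzero bordered minor of size at most $n$. We solve for the variables by $\bigO(n)$ steps of Newton's iteration for power series, inverting units by the geometric series.

The whole computation is thus a sequence of polynomially many operations on lists. Each operation forms derivatives, forms sums or products of at most $2^{\bigO(n^2)}$ truncated polynomials at a time, or searches a list. It multiplies the number of polynomials and the length of their coefficients by at most $2^{n^{\bigO(1)}}$. So all lists have length $2^{L^{\bigO(1)}}$.

Using balanced trees of integer additions and multiplications, each operation can be performed in space polylogarithmic in this length. We compose the operations by recomputing each input bit when it is needed, without storing the lists. Their space requirements add up, so the total is polynomial in $L$.
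\end{proof}

\section{Conclusion and possible extensions}\label{sec:conclusion}

For methods that only evaluate the system, deflation-$k$ zeros can require $2^k$ bits of information per correct bit, and augmented systems of size $2^k$. When the coefficients are available, recognizing these zeros is $\PSPACE$-hard. Efficient methods for many deflation steps must therefore use some further feature of the zero, such as a small breadth or a small multiplicity.

The following questions remain open.

\begin{itemize}
\item[] \textbf{Exact evaluations.} Theorem~\ref{thm:rate} charges for precision and concerns deterministic methods. Theorem~\ref{thm:aug} allows exact values, but only within a regular system. Must every quadratically convergent iteration use $2^{\Omega(k)}$ evaluations per step, even if it is randomized and the evaluations are exact?

\item[] \textbf{Other deflation sequences.} In $\FF_\beta$, the breadth drops by one at a time. What is the least size of an augmented system for an arbitrary prescribed sequence? In particular, is $\Gamma$ sufficient for all zeros with the sequence of Lemma~\ref{lem:family}?

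\item[] \textbf{Space complexity of LVZ deflation.} LVZ uses exponentially many random numbers, and the proof of Theorem~\ref{thm:pspace} does not apply to it. Can its generic number of steps be computed in polynomial space?
\end{itemize}

\end{document}
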